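\documentclass[letterpaper,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\PI}{P_{\mathrm{I}}}
\newcommand{\PS}{P_{\mathrm{S}}}
\newcommand{\PSsub}{P_{S,\mathrm{sub}}}
\newcommand{\PSord}{P_{S,\mathrm{ord}}}
\newcommand{\PSind}{P_{S,\mathrm{ind}}}
\newcommand{\psub}{p_{\mathrm{sub}}}
\newcommand{\pord}{p_{\mathrm{ord}}}
\newcommand{\pind}{p_{\mathrm{ind}}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\zv}{\mathbf{z}}

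\begin{document}

\title{Statistical Guarantees for Code-Based Message Authentication via Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-time message authentication in which the tag consists of $l$ masked coordinates of a word from a binary linear code of length $n>l$.
Liu and Mahdavifar determined the substitution probability exactly when the coordinates are drawn in a secret order, with or without replacement, and they compared the two rules.
We give a simpler proof of these results.
The idea is to merge the sequences $a,a-1,\ldots,1$ and $b,b-1,\ldots,1$, where $a$ and $b$ count the two bit values in a codeword.
Without replacement, the most likely pattern is produced by a number of selections equal to the product of the $l$ largest entries.
The closed form, its monotonicity in the maximum weight imbalance $\rho$, and the comparison of the two rules are all read from this one list.
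For $0<\rho<1$, the argument shows that drawing without replacement has the smaller substitution probability whenever $2\leq l<n$ and $l\leq n+1-1/(2\rho)$, which includes the known range $2\leq l\leq n/2$.
We also recover the bounds for coordinates read in a fixed public order.
\end{abstract}

\begin{IEEEkeywords}
Authentication codes, binary linear codes, sampling without replacement, substitution probability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{uthentication} codes \cite{gms,simmons} let two parties who share a key detect forged messages, whatever the computing power of the forger.
Two numbers describe such a code.
The \emph{impersonation} probability $\PI$ is the best chance of forging a message with no observation, and the \emph{substitution} probability $\PS$ is the best chance after seeing one valid message.
With $l$-bit tags, neither can be below $2^{-l}$ \cite{stinson}.

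Liu and Mahdavifar \cite{LM} form a tag by encoding the source with a binary linear code, reading $l$ secret coordinates, and adding a one-time mask.
The coordinates may be distinct and in increasing order (the \emph{subset selector}), distinct and in random order (the \emph{ordered selector}), or drawn with replacement (the \emph{independent selector}).
Their central result is that, given the code length $n$ and $l$, one parameter determines $\PS$ for the last two selectors.
This parameter is the maximum weight imbalance $\rho$ of the code.
They give exact formulas and deduce which selector is better for $l\leq n/2$.

The work in that result lies with the ordered selector, where one must maximize over both the codeword and the forged tag.
We show that sorting a list of $n$ integers settles both maximizations, and that the same list yields the comparison.

\subsection{Related Work}

The proof in \cite[Prop.~13]{LM} rewrites a pattern probability as a ratio of binomial coefficients, reduces the range of weights by symmetry, and locates the best tag weight within its feasible interval.
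A two-case ratio test then gives monotonicity in the codeword weight.
The comparisons do not use the resulting formula, and they need three further arguments: a greedy pattern \cite[Rem.~18]{LM}, an average over patterns for balanced codes, and an estimate of every pattern for unbalanced codes \cite[App.~A]{LM}.

We reuse several ideas from that paper, although none of its results is assumed.
The removal of the mask and the upper bound for the subset selector are argued as in \cite{LM} and its predecessor \cite{LMconf}.
The former is standard in universal hashing \cite{wc,krawczyk}.
The falling-factorial count of a pattern is from \cite[Thm.~12]{LM}.
The pattern selected by our list is the greedy one, which \cite[Rem.~18]{LM} uses as a lower bound.
The grouping of draws into pairs, with the bound $(1+2\rho)/4$ for a pair, is from \cite[App.~A]{LM}.

Taking the largest available increments is the classical method of marginal allocation \cite{fox}.
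Similarly, always naming the most frequent remaining card type maximizes the expected score in card guessing with complete feedback \cite{dg}.
Our contribution is to base the whole analysis of the ordered selector on this principle.

\subsection{Our Contributions}

For every binary linear code of positive dimension and $1\leq l<n$, with a fresh uniform key per message, we prove the results of \cite{LM} listed in Table~\ref{tab:map}.
The simplifications are as follows.

\begin{itemize}
\item \emph{Exact probability.} The best pattern corresponds to the first $l$ entries of a sorted list. Increasing the imbalance replaces one entry by a larger one. These two observations take the place of the binomial optimization and the ratio test.

\item \emph{Comparison of selectors.} The list expresses $\PS$ as a product with three kinds of blocks. One table of these blocks takes the place of the three comparison arguments. As a by-product, for $0<\rho<1$, the restriction $l\leq n/2$ relaxes to $l\leq n+1-1/(2\rho)$.

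\item \emph{Coordinate order.} Conditioning on the secret order shows, without any counting, that the ordered selector is at least as good as the subset selector.
\end{itemize}

We do not revisit the evaluations of particular codes in \cite{LM}.
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:con} recalls the constructions.
Section~\ref{sec:subset} treats the subset selector.
Section~\ref{sec:ordered} contains the sorting argument and the main results, Theorems~\ref{thm:exact} and~\ref{thm:compare}.
Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\caption{Results of \cite{LM} and where they are proved here.}
\label{tab:map}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lll}
\toprule
Result & In \cite{LM} & Here\\
\midrule
$\PI$; reduction of $\PS$ & Thms.~4, 6 & Lemma~\ref{lem:mask}\\
Subset selector & Cors.~9, 11, Thm.~14 & Theorem~\ref{thm:subset}\\
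Exact $\PS$ & Thms.~12, 15, Prop.~13 & Lemma~\ref{lem:sort}, Theorem~\ref{thm:exact}\\
Comparison & Cors.~16, 17, Rem.~18 & Theorem~\ref{thm:compare}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

A systematic authentication code assigns a tag $\mathcal E_{\kv}(\sv)$ to each source $\sv$ and key $\kv$.
The key is uniform, independent of the source, and used once.
A pair $[\sv,\tv]$ is \emph{valid} if $\tv=\mathcal E_{\kv}(\sv)$.
The deception probabilities are
\begin{align*}
\PI&:=\max_{\sv,\tv}\Pr\{[\sv,\tv]\text{ valid}\},\\
\PS&:=\max_{\sv\neq\sv',\,\tv,\,\tv'}\Pr\{[\sv',\tv']\text{ valid}\mid[\sv,\tv]\text{ valid}\},
\end{align*}
where we condition only on events of positive probability.

We write $[n]=\{1,\ldots,n\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$.
The Hamming weight of $\cv$ is $\wt(\cv)$.

\section{The Constructions}
\label{sec:con}

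\subsection{Encoding and Selectors}

Let $\mathbf G\in\Ftwo^{l_s\times n}$ have rank $l_s\geq1$, and let $\mathcal C$ be its row space.
Throughout, $1\leq l<n$.
In \cite{LM}, the objects $\mathbf G$, $\mathcal C$, and $l$ are denoted by $\mathbf G_{\mathrm{sub}}$, $\mathcal C_{\mathrm{sub}}$, and $l_t$.
A \emph{selection} $\alpha=(i_1,\ldots,i_l)\in[n]^l$ reads the \emph{pattern} $\varphi_\alpha(\cv):=[c_{i_1},\ldots,c_{i_l}]$ from $\cv\in\Ftwo^n$.

\begin{construction}[The selectors of \cite{LM}]
\label{con:all}
The key is $\kv=(\alpha,\zv)$, where the mask $\zv$ is uniform on $\Ftwo^l$ and independent of $\alpha$.
The tag of $\sv\in\Ftwo^{l_s}$ is
\[
\mathcal E_{\kv}(\sv)=\varphi_\alpha(\sv\mathbf G)+\zv.
\]
The selection $\alpha$ is uniform on the strictly increasing tuples for the subset selector, on the tuples with distinct entries for the ordered selector, and on all of $[n]^l$ for the independent selector.
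\end{construction}

\subsection{Removing the Mask}

For $\cv\in\Ftwo^n$, let
\[
p(\cv):=\max_{\uv\in\Ftwo^l}\Pr\{\varphi_\alpha(\cv)=\uv\}.
\]
The subscripts sub, ord, and ind on $p$ and $\PS$ indicate the selector.

\begin{lemma}[Reduction to one codeword]
\label{lem:mask}
Each selector has $\PI=2^{-l}$ and $\PS=\max_{\cv\in\mathcal C\setminus\{\mathbf0\}}p(\cv)$.
\end{lemma}

\begin{proof}
For each $\alpha$, exactly one mask makes $[\sv,\tv]$ valid.
So this event has probability $2^{-l}$ and is independent of $\alpha$.
When it occurs, $[\sv',\tv']$ is valid if and only if $\varphi_\alpha((\sv+\sv')\mathbf G)=\tv+\tv'$.
Here $(\sv+\sv')\mathbf G$ ranges over the nonzero codewords, and $\tv+\tv'$ ranges over all patterns.
\end{proof}

\section{Analysis of the Subset Selector}
\label{sec:subset}

Define
\[
H(w):=\max_{0\leq j\leq l}\frac{\binom wj\binom{n-w}{l-j}}{\binom nl},
\qquad
B:=\max_{\cv\in\mathcal C\setminus\{\mathbf0\}}H(\wt(\cv)).
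\]

\begin{theorem}[Bounds for the subset selector]
\label{thm:subset}
Every $\cv\in\Ftwo^n$ satisfies $\pord(\cv)\leq\psub(\cv)\leq H(\wt(\cv))$, with equality on the right if the ones of $\cv$ precede its zeros.
Hence,
\[
\PSord\leq\PSsub\leq B,
\]
and $\PSsub=B$ after a suitable permutation of the coordinates.
\end{theorem}

\begin{proof}
An ordered selection is a subset selection rearranged by an independent uniform permutation.
Given that permutation, every pattern has probability at most $\psub(\cv)$, so $\pord(\cv)\leq\psub(\cv)$.
Next, $H(\wt(\cv))$ is the probability of the most likely \emph{weight} of the pattern.
A pattern is no more likely than its weight, and if the ones of $\cv$ come first, the weight determines the pattern.
Now apply Lemma~\ref{lem:mask}.
To reach $B$, move the ones of a codeword attaining $B$ to the front.
\end{proof}

\section{Analysis of the Ordered and Independent Selectors}
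\label{sec:ordered}

\subsection{The Sorted List}

Let $a\geq b\geq0$ be integers with $a+b=n$.
Merge the sequences $a,a-1,\ldots,1$ and $b,b-1,\ldots,1$ into the nonincreasing list
\begin{equation}
(m_0,\ldots,m_{n-1})=(\underbrace{a,\ldots,b+1}_{\text{singles}},\underbrace{b,b,\ldots,2,2,1,1}_{\text{twins}}),
\label{eq:list}
\end{equation}
and put
\begin{equation}
F(a):=\frac{m_0}{n}\cdot\frac{m_1}{n-1}\cdots\frac{m_{l-1}}{n-l+1}.
\label{eq:F}
\end{equation}
Note that each denominator is the number of entries from its numerator to the end of the list.

\begin{lemma}[Sorting]
\label{lem:sort}
If $\cv$ has $a$ bits of one value and $b$ bits of the other, then
\begin{equation}
\pord(\cv)=\max_{0\leq j\leq l}\frac{(a)_j(b)_{l-j}}{(n)_l}=F(a).
\label{eq:sort}
\end{equation}
Moreover, $F(a)<F(a+1)$ for $a<n$.
\end{lemma}

\begin{proof}
A pattern that contains the first value $j$ times is produced by $(a)_j(b)_{l-j}$ of the $(n)_l$ selections.
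If nonzero, this count is the product of initial segments of the two sequences, with $l$ entries in total.
It is therefore at most the product $m_0\cdots m_{l-1}$ of the $l$ largest entries.
Merging preserves the order of each sequence, so these $l$ entries themselves form two initial segments, and the bound is attained.

The list for $a+1$ arises by deleting one entry $b$ and placing $a+1$ in front.
This raises $m_0$ and lowers no $m_i$.
\end{proof}

By Lemma~\ref{lem:mask}, the first equality in \eqref{eq:sort} already gives the formula of \cite[Thm.~12]{LM} for $\PSord$ as a maximum over weights.

\subsection{Exact Substitution Probabilities}

From now on, $a$ is the largest value of $\max\{\wt(\cv),n-\wt(\cv)\}$ over the nonzero codewords, and $b=n-a$.
The \emph{maximum imbalance} of $\mathcal C$ is $\rho:=(a-b)/n$, so that
\[
a=n(1+\rho)/2,\qquad b=n(1-\rho)/2.
\]
Thus, $\rho=0$ means that all nonzero weights equal $n/2$, and $\rho<1$ means that the all-ones word is not in $\mathcal C$.

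\begin{theorem}[Exact substitution probabilities]
\label{thm:exact}
We have $\PSind=((1+\rho)/2)^l$ and
\begin{equation}
\PSord=F(a)=
\begin{cases}
\dbinom al\Big/\dbinom nl,&l\leq n\rho,\\[10pt]
\dbinom{n-l}{\lfloor(n-l)/2\rfloor}\Big/\dbinom nb,&l>n\rho.
\end{cases}
\label{eq:exact}
\end{equation}
For fixed $n$ and $l$, both probabilities depend only on $\rho$ and increase strictly with it.
In particular, neither depends on the coordinate order.
The formula for $\PSind$ also holds for $l\geq n$.
\end{theorem}

\begin{proof}
With independent draws, the best pattern repeats a majority bit, so $\PSind=(a/n)^l$ by Lemma~\ref{lem:mask}.
Neither step uses $l<n$.
Lemmas~\ref{lem:mask} and~\ref{lem:sort} give $\PSord=F(a)$ and its strict monotonicity.

If $l\leq a-b=n\rho$, then \eqref{eq:F} uses only singles, and $F(a)=(a)_l/(n)_l$.
Otherwise, the $r=n-l$ unused entries, read backward, are $1,1,2,2,\ldots$.
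The whole list has product $a!\,b!$, and $(n)_l=n!/r!$, so
\[
F(a)=\frac{a!\,b!}{\lfloor r/2\rfloor!\,\lceil r/2\rceil!}\cdot\frac{r!}{n!}.
\]
These are the two expressions in \eqref{eq:exact}.
\end{proof}

\begin{example}
\label{ex:list}
For $a=5$ and $b=3$, the list is $(5,4,3,3,2,2,1,1)$.
At $l=5$,
\[
\PSord=\frac58\cdot\frac47\cdot\frac{3\cdot3}{6\cdot5}\cdot\frac24=\frac3{56}=\binom31\Big/\binom83.
\]
The product consists of two singles, one twin, and half of the next twin.
\end{example}

\subsection{Comparison of the Selectors}

\begin{theorem}[Comparison]
\label{thm:compare}
For $1\leq l<n$, the following hold.
\begin{enumerate}
\item $\PSind=2^{-l}$ if and only if $\rho=0$.
\item If $l=1$, then $\PSord=\PSind=(1+\rho)/2$.
\item If $l\geq2$, then $\PSsub\geq\PSord>2^{-l}$. In particular, $\PSind<\PSord$ when $l\geq2$ and $\rho=0$.
\item If $0<\rho<1$ and $2\leq l\leq n+1-1/(2\rho)$, then $\PSord<\PSind$. This covers every $2\leq l\leq n/2$.
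\end{enumerate}
\end{theorem}

\begin{proof}
Items~1 and~2 are immediate from Theorem~\ref{thm:exact}.
Let $l\geq2$ and $q=a/n=(1+\rho)/2$.
As in Example~\ref{ex:list}, split the product \eqref{eq:F} into singles, twins, and possibly one final half twin.
A single $h>b$ has denominator $h+b$, and a twin $h,h$ has denominators $2h$ and $2h-1$.
The blocks are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
Block & Value & Always & In item~4\\
\midrule
single $h$ & $\frac{h}{h+b}$ & $>\frac12$ & $\leq q$\\
twin $h,h$ & $\frac14\bigl(1+\frac1{2h-1}\bigr)$ & $>\frac14$ & $<q^2$\\
half twin $h$ & $\frac12$ & $=\frac12$ & $<q$\\
\bottomrule
\end{tabular}
\end{center}
Since $l\geq2$, the first block is not a half twin.
Multiplying the bounds marked ``Always'' gives $\PSord>2^{-l}$, and Theorem~\ref{thm:subset} completes item~3.

It remains to check the last column.
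As $\rho<1$, we have $b\geq1$, so $h/(h+b)\leq a/(a+b)=q$ with equality only for $h=a$.
Every denominator in \eqref{eq:F} is at least $n-l+1\geq1/(2\rho)$, so a twin is at most $(1+2\rho)/4<q^2$.
Also, $1/2<q$.
Since $l\geq2$, some block is not the single $a$, and multiplying gives $\PSord<q^l=\PSind$.
Finally, $n\rho=a-b\geq1$ implies $1/(2\rho)\leq n/2$, which gives the last sentence of item~4.
\end{proof}

\begin{remark}[Long tags]
For $n=1024$ and $\rho=1/16$, item~4 applies to $2\leq l\leq1017$, while \cite[Cor.~17]{LM} stops at $l=512$.
The condition is sufficient but not necessary.
For $n=128$ and $\rho=1/64$, it gives $l\leq97$, yet the ordered selector is also better at $l=125$.
Some restriction is needed, since the independent selector is better at $l=126$ \cite[Sec.~VII-B]{LM}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have rederived the exact substitution probabilities of the ordered and independent selectors of \cite{LM}, their comparison, and the bounds for the subset selector.
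For the ordered selector, the formula, its monotonicity, and the comparisons with $2^{-l}$ and with independent sampling all come from the list \eqref{eq:list}.
The first assertion of Lemma~\ref{lem:sort} extends to larger alphabets by merging one sequence per symbol, which suggests studying coordinate selection for nonbinary codes in the same way.

\begin{thebibliography}{10}

\bibitem{gms}
E.~N. Gilbert, F.~J. MacWilliams, and N.~J.~A. Sloane, ``Codes which detect deception,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~3, pp.~405--424, 1974.

\bibitem{simmons}
G.~J. Simmons, ``Authentication theory/coding theory,'' in \emph{Advances in Cryptology (CRYPTO '84)}, LNCS 196, 1985, pp.~411--431.

\bibitem{stinson}
D.~R. Stinson, ``Combinatorial characterizations of authentication codes,'' \emph{Des. Codes Cryptogr.}, vol.~2, no.~2, pp.~175--187, 1992.

\bibitem{LM}
H.-P. Liu and H.~Mahdavifar, ``Code-based message authentication with statistical guarantees via coordinate selection and masking,'' arXiv:2611.31178, 2026.

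\bibitem{LMconf}
H.-P. Liu and H.~Mahdavifar, ``Projective systematic authentication via Reed--Muller codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2024, arXiv:2404.09088.

\bibitem{wc}
M.~N. Wegman and J.~L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol.~22, no.~3, pp.~265--279, 1981.

\bibitem{krawczyk}
H.~Krawczyk, ``LFSR-based hashing and authentication,'' in \emph{Advances in Cryptology (CRYPTO '94)}, LNCS 839, 1994, pp.~129--139.

\bibitem{fox}
B.~Fox, ``Discrete optimization via marginal analysis,'' \emph{Manage. Sci.}, vol.~13, no.~3, pp.~210--216, 1966.

\bibitem{dg}
P.~Diaconis and R.~Graham, ``The analysis of sequential experiments with feedback to subjects,'' \emph{Ann. Statist.}, vol.~9, no.~1, pp.~3--23, 1981.

\end{thebibliography}

\end{document}
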